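# The Price of Unknown Workloads and Mobility in Learning-Based Task Offloading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle that learns while offloading knows neither the sizes of its future tasks nor which neighbors will stay in range. We determine what this costs. The benchmark is the minimax regret of a learner that is told the whole trace of task sizes and contacts, but not the delay distributions. Suppose that there are at most $K$ candidates at a time, that contacts last at most $L\ge K^2$ periods, and that task sizes lie in $[1,\kappa]$. Up to a factor $O(\ln^{7/2}L)$, the best ratio to this benchmark that an online algorithm can guarantee on all traces is

$$\min\Big\{\sqrt\kappa,\ \max\big\{\sqrt K,\ (K\kappa^2)^{1/10}\big\},\ (KL)^{1/6}\Big\}.$$

The ratio depends on neither the horizon nor the total number of vehicles. Varying workloads alone, or mobility alone, cost only logarithmic factors, so the polynomial price comes from their interaction. It is attained by a low-complexity algorithm that deliberately probes vehicles already known to be inferior. The existing ALTO algorithm is polynomially worse.

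## I. Introduction

In vehicular edge computing, a task vehicle (TaV) sends computation tasks to nearby service vehicles (SeVs), whose delays it discovers only by using them. Sun *et al.* [1] modeled this as a multi-armed bandit (MAB) with two special features: each loss is multiplied by the size of the current task, and arms appear and disappear. Their ALTO algorithm responds to both. They bounded its regret for each feature separately. For the joint problem they treated two SeVs with deterministic delays and periodic input, and noted that the coupling of the two features obstructs the analysis.

We ask whether this coupling belongs to the problem itself, and how well any algorithm can adapt to both features. Adaptation should be judged trace by trace. If small tasks offer cheap chances to learn before large tasks arrive, a good algorithm should profit from them. We therefore compare an online algorithm, on each trace, with the best algorithm designed for that trace. The best achievable worst-case ratio is called the *price of unknown traces*.

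The contributions are as follows.

1) We determine this price up to logarithmic factors, jointly in the size range $\kappa$, the number of candidates $K$ and the contact duration $L\ge K^2$. It has four regimes.

| Range of task sizes | Price |
|---|---|
| $1\le\kappa\le K$ | $\sqrt\kappa$ |
| $K\le\kappa\le K^2$ | $\sqrt K$ |
| $K^2\le\kappa\le K^{1/3}L^{5/6}$ | $K^{1/10}\kappa^{1/5}$ |
| $\kappa\ge K^{1/3}L^{5/6}$ | $(KL)^{1/6}$ |

2) We show that the coupling is intrinsic. The price is polylogarithmic if either the task size or the candidate set is fixed. When both vary it is polynomial, even with three SeVs and one departure.

3) We give a backup-aware task offloading (BATO) algorithm that attains the price. For fixed $K$ and long contacts its ratio grows as $\kappa^{1/5}$, while that of ALTO grows at least as $\kappa^{1/3}$, up to logarithms.

Section II reviews related work and Section III formulates the problem. Section IV presents the algorithm, Section V analyzes it, and Section VI concludes. The proofs are in the appendices.

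## II. Related Work

### A. Varying Workloads and Varying Arm Sets

Load-weighted regret with fixed arms is studied in opportunistic bandits [2] and in bandits with known reward multipliers [3]. An initial phase of free exploration is treated in [4]. Unweighted regret with changing arms is studied in sleeping [5], mortal [6], volatile [7] and arriving-arm [8] bandits.

Besides [1], the closest work is that of Tracà, Rudin and Yan [3], [9]. They use knowledge of lifetimes and multipliers to regulate exploration, and bound the regret of particular policies from above. For unweighted adversarial prediction with full feedback, Shayestehmanesh *et al.* [10] show that knowing the order in which experts die improves the minimax regret by only a logarithmic factor.

To our knowledge, no earlier result compares an online algorithm with the minimax regret of each trace in the joint problem. Our criterion is finite-time and distribution-free. It differs from the gap-dependent bound conjectured for ALTO in [1], which we do not address.

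### B. Algorithmic and Analytical Tools

Exploring on small tasks comes from [1]–[3], and timing an arm from its arrival comes from [7]. Our screening adapts the level-by-level elimination of Auer [11]. Choosing pessimistically among poorly sampled arms is familiar from batch learning [12].

The lower bounds use the standard change of measure [13]. One of them builds on the known conflict between low regret and accurate knowledge of inferior arms [14], [15]. We also use the MOSS guarantee [16]: with $N$ fixed arms, losses in $[0,1]$ and a known horizon $H$, the expected unweighted regret of MOSS is $O(\sqrt{NH})$.

## III. System Model and Problem Formulation

### A. Task Offloading Procedure

We use the model of [1], with normalized delays. In period $t=1,\dots,T$, the TaV observes a task size $x_t$ and a candidate set $\mathcal N(t)$. It selects $a_t\in\mathcal N(t)$, suffers delay $x_tu(t,a_t)$, and observes the bit offloading delay $u(t,a_t)\in[0,1]$. The delays of SeV $n$ are i.i.d. with unknown mean $\mu_n$, independently across SeVs. Write

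$$\mu_t^*=\min_{n\in\mathcal N(t)}\mu_n,\qquad \Delta_{t,n}=\mu_n-\mu^*_t .$$

The *contact* $I_n=\{t:n\in\mathcal N(t)\}$ is an interval with first period $t_n$. The *age* of $n$ is $t-t_n$. The *trace* $\omega=(x_t,\mathcal N(t))_{t\le T}$ is fixed in advance. Let $\Omega(K,L,\kappa)$ be the set of traces, of any length, with

$$2\le|\mathcal N(t)|\le K,\qquad |I_n|\le L,\qquad 1\le x_t\le\kappa .$$

Throughout, $K\ge3$ and $L\ge K^2$ are integers, and $\kappa=\infty$ is allowed. We put $\Lambda=\ln L$ and call $x(E)=\sum_{t\in E}x_t$ the *load* of a set $E$ of periods. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants only.

### B. Problem Formulation

The worst-case learning regret of a possibly randomized policy $\pi$ on a trace is

$$R(\pi,\omega)=\sup\ \mathbb E\Big[\sum_{t=1}^Tx_t\Delta_{t,a_t}\Big],$$

where the supremum is over delay distributions. An *informed* policy is told $\omega$ in advance. The *informed regret* $V=V(\omega)$ is the infimum of $R(\pi,\omega)$ over informed policies.

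An *online* policy knows $K,L,\kappa$ and sees the trace one period at a time. The price of unknown traces is

$$\rho(K,L,\kappa)=\inf_{\pi\text{ online}}\ \sup_{\omega\in\Omega(K,L,\kappa)}\frac{R(\pi,\omega)}{V(\omega)} .$$

Our algorithm does not use $T$, and our lower bounds hold even if $T$ is announced.

## IV. Backup-Aware Task Offloading Algorithm

Let $h_j=8^{-j}$ for $j\ge0$, and $k_j=\lceil32\Lambda/h_j^2\rceil$ for $j\ge1$. Let $\bar u_{n,j}$ be the average of the first $k_j$ observations of SeV $n$. Its *cell* at level $j$ is $c_j(n)=\lfloor\bar u_{n,j}/h_j\rfloor$. Set $c_0\equiv0$.

**Screening.** In each period, start from $A=\mathcal N(t)$ and $j=1$. While every member of $A$ has at least $k_j$ observations, keep only those with $c_j(n)\le\min_Ac_j+1$, and then increase $j$ by one. Denote the final values by $A(t)$ and $j(t)$. The *pending* SeV $p_t$ is any member of $A(t)$ with fewer than $k_{j(t)}$ observations. We have $j(t)\le J$, where $J=O(\Lambda)$ is the first level with $k_J>L$.

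In its *plain mode*, BATO always offloads to $p_t$.

The *probing mode* has a parameter $r\ge\sqrt K$, the target ratio. It uses

$$m_j=\lceil4r^2k_j\rceil,\quad j_*=\min\{j\ge 1:m_j\ge K^2\},\quad M=\max\{m_{j_*},\lceil r^6/K\rceil\},\quad\lambda=\frac{r^2}{\sqrt K}.$$

If $i$ is the highest level for which $n$ has $k_i$ observations, set $w_n=h_i$ and $U_n=\bar u_{n,i}+h_i/4$. If there is no such level, set $w_n=U_n=1$. Thus $U_n$ is a pessimistic delay estimate. Let $U_{\min}=\min_{n\in\mathcal N(t)}U_n$. A candidate $n$ is *eligible* if at least one of the following holds:

- **(R1)** $t-t_n<M$;
- **(R2)** $n\in A(t)$ and $U_n-U_{\min}\le4w_n$;
- **(R3)** $x_t(U_n-U_{\min})\le\lambda w_n$.

> **Algorithm 1: BATO in probing mode, period $t$**
>
> 1. Run the screening and find the eligible candidates.
> 2. Draw $Z_t$, equal to each candidate with probability $1/(2r^2)$ and to $\emptyset$ otherwise.
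> 3. If $Z_t$ is an eligible candidate, offload to it. This is a *probe*.
> 4. Otherwise offload to $p_t$ if $j(t)\ge j_*$, and to a minimizer of $U_n$ if $j(t)<j_*$.

Rule (R1) provides occurrence-awareness, and (R2) keeps close contenders under observation. Rule (R3) provides *backup-awareness*. When the task is small, it admits SeVs that are far worse than the best one, because the best one may leave.

### A. Complexity and Signaling Overhead

BATO stores $O(\Lambda)$ numbers per candidate and performs $O(K\Lambda)$ operations per period. It needs only the candidate list and the observed delays.

## V. Performance Analysis

We first bound the informed regret from below on an arbitrary trace. We then treat the two sources of variation separately, and finally together.

### A. Lower Bounds on the Informed Regret

Call period $t$ *significant* if $x_t\ge x_s/L^2$ whenever $|s-t|\le L$.

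The next definition describes ties that cannot be resolved cheaply beforehand. Take $h\in(0,1]$, $\theta\in(0,\infty]$, an integer $m\ge1$, and integer *labels* $d(n)\in[0,1/h]$. Let $d_s^*$ be the least label in $\mathcal N(s)$. Period $s$ is *cheap* for label $d$ if $x_s(d-d^*_s)\le\theta$.

A *tie system* is a set $F$ of pairs $(n,t)$, with $n\in\mathcal N(t)$, such that for every pair:

- $d(n)=d_t^*$, and at least two candidates in period $t$ have this label;
- $[t_n,t]$ contains at most $m$ periods that are cheap for $d(n)$.

With all labels zero, $h=1$ and $\theta=\infty$, any set of pairs with ages below $m$ is a tie system. We call it *flat*.

**Lemma 1.** *The following hold on every trace in $\Omega(K,L,\kappa)$.*

*(1) Let $\kappa<\infty$. If numbers $W_n\in\{0\}\cup[1,\infty)$ satisfy $\sum_{n\in S}W_n\le x(\bigcup_{n\in S}I_n)$ for every set $S$ of SeVs, then*
$$\sum_n\sqrt{W_n}\lesssim\Lambda\ln(\kappa L)\,V .$$

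*(2) For every integer $m\ge K^2$,*
$$\sum_tx_t\,\big|\{n\in\mathcal N(t):t-t_n<m\}\big|\lesssim\Lambda\sqrt{Km}\,V .$$

*(3) Let $F$ be a tie system with $m\ge\max\{K^2,h^{-2}\}$ whose pairs have distinct, significant periods. With $W_n=\sum_{t:(n,t)\in F}x_t$,*
$$\sum_n\min\{\theta hm,\ W_n/\sqrt m\}\lesssim\Lambda^2V .$$

*(4) Fix any means $\mu$, a number $0<h\le1/8$ and an integer $m\ge h^{-2}$. Let $Q$ be a set of significant periods. Suppose that in each of them at least two candidates have $\Delta_{t,n}\le40h$, and every candidate with $\Delta_{t,n}\le h$ has age below $m$. Then*
$$x(Q)\lesssim\Lambda^2\sqrt m\,V .$$

*Proof:* See Appendix A.

These statements are deterministic. We may therefore apply them to labels and sets of periods taken from any sample path of BATO.

### B. Regret Analysis under Identical Input or Fixed Candidate SeVs

**Theorem 1.** *The plain mode has the following guarantees.*

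*(1) If $\kappa\le L$, then $R\lesssim\sqrt\kappa\,\Lambda^{7/2}V$ on every trace.*

*(2) For any $\kappa$, $R\lesssim\Lambda^{3/2}V$ on every trace with a fixed candidate set.*

*Proof:* See Appendix B.

Part (1) with $\kappa=1$ shows that mobility alone is nearly free. Part (2) shows the same for workloads. It is close to known per-round guarantees for elimination [17] and is included for contrast.

### C. Joint Consideration of Workloads and Mobility

**Theorem 2.** *Let $r\ge\sqrt K$, and suppose that $r^{10}\ge K\kappa^2$ or $r^6\ge KL$. Then the probing mode satisfies $R\lesssim r\Lambda^{7/2}V$ on every trace.*

*Proof:* See Appendix C.

**Theorem 3.** *(1) For all $\kappa$, $\rho\gtrsim\sqrt{\min\{\kappa,K\}}$.*

*(2) If $\kappa\ge K^2$, then $\rho\gtrsim\min\{(K\kappa^2)^{1/10},(KL)^{1/6}\}$.*

*Proof:* See Appendix D.

The two parts have different causes. In (1), the TaV cannot tell which of many newcomers is about to leave and so must be evaluated at once. In (2), it cannot tell whether a dominant SeV will leave just before large tasks arrive.

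The main result follows.

**Theorem 4.** *For all $K\ge3$, $L\ge K^2$ and $\kappa\in[1,\infty]$,*

$$\Phi\ \lesssim\ \rho(K,L,\kappa)\ \lesssim\ \Phi\,\ln^{7/2}L,\qquad \Phi=\min\Big\{\sqrt\kappa,\ \max\big\{\sqrt K,(K\kappa^2)^{1/10}\big\},\ (KL)^{1/6}\Big\}.$$

*Proof:* Since $(KL)^{1/6}\ge\sqrt K$, the function $\Phi$ equals the bound in Theorem 3(1) for $\kappa\le K^2$, and the bound in Theorem 3(2) for $\kappa\ge K^2$. For the upper bound, use Theorem 1(1) when $\kappa\le K$. Otherwise $r=\Phi$ satisfies the hypotheses of Theorem 2. ∎

**Remark 1.** The exponent $1/5$ has a simple explanation. Suppose that the online TaV holds $z$ samples of a backup SeV, while the informed TaV has bought $r^2z$ samples at unit cost. During those $r^2z$ periods the online TaV can afford regret $r\sqrt{Kr^2z}$, spread over about $K$ backups. Hence $z\approx r^4/K$. A burst of $z$ large tasks then costs it $\kappa\sqrt z$. Equating this with $r\cdot r^2z$ gives $r^{10}=K\kappa^2$.

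### D. Comparison with ALTO

ALTO [1] tries each new candidate once. It then minimizes the empirical mean minus $\sqrt{\beta(1-\tilde x_t)\ln(t-t_n)/k}$, where $k$ is the number of observations of the candidate, $\tilde x_t\in[0,1]$ is a normalized task size, and $t_n$ is recorded at the first connection.

**Theorem 5.** *For any weight $\beta\ge0$ and any normalization, there is a trace with three SeVs on which*

$$\frac{R(\mathrm{ALTO},\omega)}{V(\omega)}\gtrsim\frac{\min\{\kappa^{1/3},L^{1/2}\}}{\sqrt{1+\beta\Lambda}} .$$

*Proof:* See Appendix E.

For fixed $K$ the optimal ratio is $\min\{\kappa^{1/5},L^{1/6}\}$ up to logarithms. ALTO with a constant weight therefore misses both exponents.

## VI. Conclusions

We have determined, up to logarithmic factors, how closely an online offloading algorithm can approach the best algorithm for each trace. The obstacle is the interaction of workloads with mobility. Probing backup SeVs on small tasks reduces its effect as far as possible.

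The results assume interval contacts, at least two candidates, $L\ge K^2$, and known bounds $K,L,\kappa$. The exact logarithmic factor and the case $L<K^2$ remain open. The constants in BATO were chosen for the proofs, and it has not been evaluated by simulation.

## Appendix A: Proof of Lemma 1

A *test family* consists of reference means $\nu_n\in[1/4,3/4]$ and triples $(C_i,E_i,g_i)$. The *cohorts* $C_i$ are disjoint nonempty sets of SeVs, the $E_i$ are disjoint nonempty sets of periods, and $0<g_i\le1/8$. With $\nu^*_t=\min_{\mathcal N(t)}\nu$, we require for every $t\in E_i$:

- **(T1)** At least two candidates attain $\nu_t^*$, and every candidate in $C_i$ attains it.
- **(T2)** Every candidate $n\in C_{i'}$ with $i'\ne i$ has $\nu_n\ge\nu^*_t+2g_{i'}$.

For $n\in C_i$ let $X_n=x(E_i\cap I_n)$. Let $P_i$ be the set of periods up to $\max E_i$ in which some member of $C_i$ is present.

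**Lemma 2.** *Consider a test family.*

*(a) If $g_i^2\le|C_i|/(160|P_i|)$ for all $i$, then $V\gtrsim\sum_ig_i\min_{n\in C_i}X_n$.*

*(b) Let all $g_i$ equal $g$, with $g^2\le1/(160m)$, and let $\gamma\in(0,\infty]$. Suppose that for each $n\in C_i$, all but at most $m$ periods $s\in P_i\cap I_n$ satisfy $\nu_n-\nu_s^*\ge\max\{2g,\gamma/x_s\}$. If $q_n\ge0$ and $\sum_{n\in C_i}q_n\le1$ for all $i$, then*
$$V\gtrsim\sum_i\sum_{n\in C_i}\min\{\gamma m,\ gq_nX_n\}.$$

*Proof:* Use Bernoulli delays with means $\nu$, modified independently in each cohort. In $C_i$, at most one member is shifted. Member $n$ is shifted by $+g_i$ with probability $q_n/4$, and by $-g_i$ with probability $q_n/4$. With probability at least $1/2$, no member is shifted.

Fix an informed policy and a cohort $C_i$, and condition on the shifts in the other cohorts. Let $z_n$ be the expected number of selections of $n\in C_i$ up to $\max E_i$ when $C_i$ is unshifted.

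By the chain rule, the Kullback–Leibler divergence from this law of the history to the law under either shift of $n$ is at most $10g_i^2z_n$. Suppose that $z_n\le1/(80g_i^2)$. Pinsker's inequality bounds both total variation distances by $1/4$. Hence, for $t\in E_i\cap I_n$,

$$\mathbb P_{-}(a_t\ne n)+\mathbb P_{+}(a_t=n)\ge1/2. \tag{1}$$

By (T1) and (T2), each of these errors costs at least $g_ix_t$. The shifts of $n$ therefore contribute at least $q_ng_iX_n/8$ to the expected regret in $E_i$.

For (a), take $q_n=1/|C_i|$. Since $\sum_{C_i}z_n\le|P_i|$, at least half of the members have $z_n\le2|P_i|/|C_i|\le1/(80g_i^2)$. Sum over the disjoint sets $E_i$.

For (b), it remains to consider $z_n>1/(80g^2)\ge2m$, which is impossible if $\gamma=\infty$. In expectation, more than $m$ selections of $n$ then occur in periods with $\nu_n-\nu_s^*\ge\max\{2g,\gamma/x_s\}$. Shifts in other cohorts at most halve this gap. So selections of $n$ contribute at least $\gamma m/4$ to the expected regret.

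Contributions of the first kind concern disjoint periods or disjoint events. Those of the second kind concern distinct SeVs. Their total is thus at most twice the expected regret. ∎

The next lemma is the usual dyadic decomposition of intervals.

**Lemma 3.** *Any family of intervals of at most $L$ periods splits into $O(\Lambda)$ classes, and each class into blocks, with two properties. Intervals in one block share a period. Intervals in different blocks of a class are disjoint.*

*Proof:* Let $v_0=\lceil\log_2(2L)\rceil$. The class of an interval is the largest $v\le v_0$ such that it contains a multiple $\tau$ of $2^v$, and its block is $\tau$. If $v<v_0$, then $\tau$ is an odd multiple of $2^v$ and the interval lies in $(\tau-2^v,\tau+2^v)$. These ranges are disjoint. If $v=v_0$, distinct values of $\tau$ are at least $2L$ apart. ∎

Turning a tie system into test families raises a difficulty. A SeV tested earlier may stay, and its shift may destroy later ties. We avoid this by giving later cohorts smaller means. The construction must keep all means bounded while preserving the gaps that make early sampling expensive.

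**Lemma 4.** *Every tie system splits into $O(\Lambda)$ groups. Each group can be partitioned into parts, with SeV sets $C_i$ and period sets $E_i$, and given means $\nu$, such that:*

1. *they form a test family for any positive $g_i\le\frac18\min\{h,|C_i|/K\}$;*
2. *the members of $C_i$ share a label and a period of contact, and $P_i$ contains at most $2m$ periods cheap for that label;*
3. *$\nu_n-\nu^*_s\ge h(d(n)-d^*_s)/4$ for all $n\in C_i$ and $s\in P_i\cap I_n$.*

*Proof:* Apply Lemma 3 to the contacts of the SeVs occurring in $F$, and fix a class. Consider a block with common period $\tau$, and a label $d$. Among the pairs with this block and label, let $(n_0,t_0)$ have the earliest period. Classify these pairs $(n,t)$ as follows:

- type 1: $t_n\le t_0$;
- type 2: $t_n>t_0$ and $t\ge\tau$;
- type 3: $t_0<t_n\le t<\tau$.

*Types 1 and 2.* Each type forms a group, with one part for each block and label. Put $\nu_n=1/2+hd(n)/4$, which gives property 3.

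Within a part, the intervals $[t_n,t]$ all contain $t_0$, or all contain $\tau$. Their union is $P_i$ and is covered by two of them, which gives property 2.

In a period of $E_i$, any present member of another cohort belongs to the same block, and so has a larger label. This gives property 1.

*Type 3.* Cut $(t_0,\tau)$ into consecutive windows containing $m$ periods cheap for $d$ each, the last possibly fewer. Form parts according to the window containing $t_n$. The period $t$ of a pair is itself cheap, so it lies in that window or the next. This gives property 2.

Number the nonempty parts $1,2,\dots$ in time order, and form three groups by the residue of this number modulo 3. Fix one group. Give its part $i$ an *anchor*, which is a SeV of part $i-1$, or $n_0$ if $i=1$. The anchor has label $d$ and belongs to no cohort of the group. It is present throughout $E_i$, because its contact contains $\tau$. Later cohorts of the group with the same block and label, and their anchors, arrive after $E_i$.

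Within a block, order the group's cohorts by decreasing label and then by time. Call a SeV *internal* to the block if its contact lies within the union of the block's contacts. Define $\delta(n)$ as follows:

- for a member or anchor of a cohort, it is the total size of the preceding cohorts in the block;
- for any other internal SeV, it is the total size of the block's cohorts with label larger than $d(n)$;
- for a SeV internal to no block, it is zero.

A block has at most $K$ SeVs, so $\delta\le K$. Set

$$\nu_n=\frac12+\frac{h\,d(n)}4-\frac{\delta(n)}{4K}\in\Big[\frac14,\frac34\Big].$$

Let $t\in E_i$. Every candidate has label at least $d$, and has $\delta$ at most that of $C_i$. The present members of $C_i$ and the anchor therefore attain $\nu_t^*$. A present member of another cohort $C_{i'}$ precedes $C_i$, so its $\delta$ is smaller by at least $|C_{i'}|$. This proves property 1.

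For property 3, let $n'$ be present at $s\in P_i$ with $d(n')<d$. The least label is $d$ both at $t_0$ and at $\max E_i$, so $n'$ is absent at both times. Its contact lies between them, and hence $n'$ is internal. It follows that $\delta(n')\ge\delta(n)$ for $n\in C_i$, so $\nu_n-\nu_{n'}\ge h(d-d(n'))/4$. ∎

We can now prove the four parts of Lemma 1.

**Part (1).** Split the SeVs with $W_n>0$ by the classes of Lemma 3 and by the dyadic range $x(I_n)\in[X,2X)$. This gives $O(\Lambda\ln(\kappa L))$ families.

In one family, let the cohorts be the blocks, let $E_i$ be the union of their contacts, and put $\nu\equiv1/2$. Two contacts cover $E_i$, so

$$|C_i|\le\sum_{C_i}W_n\le x(E_i)\le4X,\qquad|P_i|\le4X.$$

Lemma 2(a) with $g_i^2=|C_i|/(640X)$ gives $V\gtrsim\sum_i\sqrt{|C_i|X}$. By Cauchy–Schwarz, $\sum_{C_i}\sqrt{W_n}\le2\sqrt{|C_i|X}$. Sum over the families.

**Part (2).** Apply Lemma 4 to the flat system of all pairs with age below $m$. In each cohort, sort the $X_n$ as $X_{(1)}\ge X_{(2)}\ge\cdots$, and choose $\ell$ to maximize $\sqrt\ell X_{(\ell)}$. Since $|C_i|\le K$,

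$$\sum_{n\in C_i}X_n\le2\sqrt K\cdot\sqrt\ell X_{(\ell)} .$$

Keep only the first $\ell$ members, which preserves (T1) and (T2). Take $g_i^2=\ell/(320m)$, which is allowed because $m\ge K^2$. As $|P_i|\le2m$, Lemma 2(a) gives $V\gtrsim\sum_nX_n/\sqrt{Km}$, with the sum over the original cohorts. Sum over the groups.

**Part (3).** Fix a group from Lemma 4, and let $W'_n$ be the part of $W_n$ in this group. Let $\tau$ be a common period of $C_i$, and let $\langle t,\tau\rangle$ be the closed interval between $t$ and $\tau$. For each pair $(n,t)$ of the part, $I_n$ contains $\langle t,\tau\rangle$. The periods of the pairs are distinct, so

$$\sum_{n\in C_i}\frac{W'_n}{X_n}\le\sum_{t\in E_i}\frac{x_t}{x(E_i\cap\langle t,\tau\rangle)}\le2(1+3\Lambda). \tag{2}$$

For the last step, order the periods on one side of $\tau$ by their distance from $\tau$. Their sum is at most one plus the logarithm of their total load divided by the first load. By significance, this quotient is at most $L^3$.

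Apply Lemma 2(b) with $2m$ in place of $m$, and with

$$g=(320m)^{-1/2},\qquad\gamma=\theta h/4,\qquad q_n=\frac{W'_n}{2(1+3\Lambda)X_n}.$$

The assumption on $m$ makes this $g$ admissible in Lemma 4. In a period that is not cheap, $d(n)-d^*_s\ge\max\{1,\theta/x_s\}$, so property 3 supplies the required gap. We obtain

$$\sum_n\min\{\theta hm,\ W'_n/\sqrt m\}\lesssim\Lambda V.$$

Sum over the groups, using the subadditivity of $W\mapsto\min\{\theta hm,W/\sqrt m\}$.

**Part (4).** Put $e(n)=\lfloor\mu_n/h\rfloor$. It suffices to treat the periods of $Q$ in which $\min_{\mathcal N(t)}e$ has a fixed residue $\sigma\in\{0,\dots,49\}$ modulo 50. Set

$$d(n)=1+\lfloor(e(n)-\sigma)/50\rfloor,\qquad\nu_n=1/2+hd(n)/4 .$$

In each such period at least two candidates have the least label. Pair the period with a best SeV. Apply Lemma 3 to the contacts of the paired SeVs, truncated to their first $m$ periods. In one class, form a cohort for each block and label, with $E_i$ the periods paired with its members. Then (T1) holds and $|P_i|\le2m$.

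Every paired SeV has $e(n)\equiv\sigma$ modulo 50. If one is present at $t\in E_i$ with the least label, it therefore has the least value of $e$. Its gap is below $h$, so its age is below $m$. If it is in the class under consideration, it consequently belongs to $C_i$. Thus (T2) holds with $g=(320m)^{-1/2}\le h/8$.

Inequality (2) holds again. Lemma 2(b), with $\gamma=\infty$ and the same choice of $q_n$, bounds the load of the class by $O(\Lambda\sqrt m\,V)$. Sum over the classes and residues. ∎

## Appendix B: Proof of Theorem 1

We begin with facts used for both modes. Give each SeV an infinite sequence of observations, so that $\bar u_{n,j}$ is always defined. Call $n$ *regular* if, for every $j\le J$:

1. $|\bar u_{n,j}-\mu_n|\le h_j/4$;
2. if $n$ is eligible in at least $m_j$ periods, then $Z_t=n$ in at least $k_j$ of the first $m_j$ of them;
3. if $(p_t,j(t))=(n,j)$ in at least $4k_j$ periods, then $Z_t=\emptyset$ in at least $k_j$ of the first $4k_j$ of them.

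In the plain mode only the first condition is imposed.

Eligibility and $(p_t,j(t))$ are determined before $Z_t$ is drawn, and $\mathbb P(Z_t=\emptyset)\ge1/2$. By the Hoeffding and Chernoff bounds, $n$ is irregular with probability at most

$$\sum_{j\le J}\big(2e^{-k_jh_j^2/8}+2e^{-k_j/4}\big)\le4JL^{-4}.$$

Call $t$ *clean* if every SeV present during $[t-L,t]$ is regular. A period is unclean with probability $O(1/L)$.

Each insignificant period can be charged to a period within distance $L$ whose task is more than $L^2$ times larger. So the insignificant periods have load at most $2\sum_tx_t/L$. Lemma 1(2) with $m=L$ gives $\sum_tx_t\lesssim\Lambda LV$. Hence

$$\mathbb E[\text{load of unclean or insignificant periods}]\lesssim\Lambda V. \tag{3}$$

When all candidates are regular, $\mu_n\le U_n\le\mu_n+w_n$, and the screening has three properties.

- **(S1)** A SeV removed at level $j$ has $\Delta_{t,n}>h_j/2$. Indeed, its estimate exceeds another by more than $h_j$. In particular, a best SeV is never removed.
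- **(S2)** If $c_j(n)\le\min_{\mathcal N(t)}c_j+1$, then $\Delta_{t,n}\le2.5h_j$, and $n$ is not removed at any level $i\le j$. The gap bound holds because its estimate exceeds that of a best SeV by less than $2h_j$. Removal at $i<j$ would give a gap above $4h_j$, and removal at $j$ contradicts the screening rule.
- **(S3)** Every survivor of level $j$ satisfies the hypothesis of (S2). Indeed, by (S2), a minimizer of $c_j$ over $\mathcal N(t)$ takes part in that level.

Properties (S2) and (S3) are trivial for $j=0$. Thus every member of $A(t)$ has gap at most $2.5h_{j(t)-1}=20h_{j(t)}$.

**Part (1).** Fix $j$, and let $W_n$ be the load of the periods with $(p_t,j(t))=(n,j)$. There are at most $k_j$ such periods, so $W_n\le\kappa k_j$. The regret in clean periods of level $j$ is at most

$$20h_j\sum_nW_n\lesssim\sqrt{\kappa\Lambda}\sum_n\sqrt{W_n}\lesssim\sqrt\kappa\,\Lambda^{5/2}V,$$

by Lemma 1(1). Sum over $j\le J$ and add (3).

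**Part (2).** With $N$ fixed candidates, $j(t)$ is nondecreasing. The periods with $j(t)\le j$ form an initial segment $E$ of length at most $Nk_j$. Apply Lemma 2(a) with $\nu\equiv1/2$, one cohort containing all candidates, and $g^2=1/(160k_j)$. It gives $h_jx(E)\lesssim\sqrt\Lambda\,V$. Sum over $j$ and add (3). ∎

## Appendix C: Proof of Theorem 2

The definitions give $j_*\le J$ and $m_{j_*}\lesssim\max\{K^2,r^2\Lambda\}$. Since $r^2\ge K$,

$$r\le h_j\sqrt{m_j}\lesssim r\sqrt\Lambda,\qquad K^2\le M\lesssim\Lambda r^6/K. \tag{4}$$

By (R1), for $j\le j_*$,

$$\text{a regular SeV of age at least }m_j\text{ has at least }k_j\text{ observations.} \tag{5}$$

Call a SeV *young* if its age is below $M$, and *old* otherwise. If $r^6\ge KL$, then $M\ge L$ and every SeV is always young. If $r^6<KL$, then $K\kappa^2\le r^{10}<(KL)^{5/3}$, which gives

$$\kappa\le\lambda r^3,\qquad\kappa\le L. \tag{6}$$

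**Step 1: Probes of young SeVs.** Each candidate is drawn with probability $1/(2r^2)$. By Lemma 1(2) and (4), the expected load of these probes is at most

$$O\big(r^{-2}\Lambda\sqrt{KM}\,V\big)=O\big(r\Lambda^{3/2}V\big).$$

**Step 2: A budget for probes of old SeVs.** Put $\xi_t=\lambda w_{a_t}$ if period $t$ probes an old SeV, and $\xi_t=0$ otherwise. Such probes occur only when $r^6<KL$, so (6) applies.

At the $\ell$th probe of $n$ we have $w_n\lesssim\sqrt{\Lambda/\ell}$. The expected number of probes of $n$ is at most $|I_n|/(2r^2)$. By Jensen's inequality,

$$\mathbb E\sum_t\xi_t\lesssim\frac{\lambda\sqrt\Lambda}{r}\sum_{n:|I_n|>M}\sqrt{|I_n|}=r\sqrt\Lambda\sum_{n:|I_n|>M}\sqrt{|I_n|/K}\lesssim r\Lambda^{5/2}V .$$

The last step is Lemma 1(1) with $W_n=|I_n|/K$ for these SeVs. Its hypothesis holds because each period lies in at most $K$ contacts.

**Step 3: Reduction to contested periods.** By (3) and Step 1, we need only consider clean, significant periods that do not probe a young SeV. Put $G_t=U_{\min}-\mu_t^*\in[0,1]$ and

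$$H_t=\begin{cases}3h_{j(t)-1},&j(t)\ge j_*,\\ G_t+4h_{j_*},&j(t)<j_*.\end{cases}$$

We claim that $\Delta_{t,a_t}\le H_t+\xi_t/x_t$. Every candidate satisfies $\Delta_{t,n}\le G_t+U_n-U_{\min}$.

If $j(t)<j_*$, this inequality covers all possible selections, since old SeVs have $w_n\le h_{j_*}$ by (5).

If $j(t)\ge j_*$, the pending SeV and any probe under (R2) lie in $A(t)$, so their gaps are at most $H_t$. A probe under (R3) has gap at most $G_t+\xi_t/x_t$. Here $G_t\le h_{j(t)-1}$, because a best SeV has passed the first $j(t)-1$ levels. This proves the claim.

Call $t$ *contested* if at least two candidates have gap at most $2H_t$. If $\xi_t/x_t<H_t$ and the selected SeV is not optimal, then $t$ is contested. Therefore

$$x_t\Delta_{t,a_t}\le2\xi_t+2x_tH_t\,\mathbf 1\{t\text{ is contested}\}.$$

It remains to bound $\sum x_tH_t$ over clean, significant, contested periods. We do this on each sample path.

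**Step 4: Periods with $j(t)<j_*$.** First suppose that $G_t\le2h_{j_*}$, so that $H_t\le6h_{j_*}$. By (5), $p_t$ has age below $m_{j_*}$. Lemma 1(3), applied to the flat system of pairs $(p_t,t)$, bounds the load of these periods by $O(\Lambda^2\sqrt{m_{j_*}}\,V)$. By (4), they contribute $O(r\Lambda^{5/2}V)$.

Otherwise $2h_j<G_t\le16h_j$ for some $1\le j\le j_*$. Then $H_t\le20h_j$, so two candidates have gap at most $40h_j$. A candidate with gap at most $h_j$ and age at least $m_j$ would have $U_n\le\mu_t^*+2h_j$ by (5), contradicting $G_t>2h_j$. Lemma 1(4) therefore applies with $h=h_j$ and $m=m_j$. Each $j$ contributes $O(r\Lambda^{5/2}V)$.

**Step 5: Periods with $j(t)=j\ge j_*$.** Put $h=h_{j-1}$ and $m=m_j$, so that $m\ge\max\{K^2,h^{-2}\}$. We show that these periods have load $O(\Lambda^2\sqrt m\,V)$. By (4), they then contribute $O(r\Lambda^{5/2}V)$.

The pending SeV $p_t$ is regular and has fewer than $k_j$ observations. Hence

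$$p_t\text{ was eligible in fewer than }m\text{ periods before }t. \tag{7}$$

If $r^6\ge KL$, all candidates are always eligible. The pairs $(p_t,t)$ then form a flat system, and Lemma 1(3) gives the bound.

Now assume $r^6<KL$. Write $c=c_{j-1}$. Restrict to the periods in which $\min_{\mathcal N(t)}c$ has a fixed residue $\sigma\in\{0,\dots,49\}$ modulo 50, and set

$$d(n)=1+\lfloor(c(n)-\sigma)/50\rfloor\in[0,1/h],\qquad\theta=\lambda/400 .$$

We verify that the pairs $(p_t,t)$ form a tie system.

By the choice of $\sigma$, the least cell in period $t$ is the lowest cell of its label. By (S3), $n=p_t$ lies in that cell or the next. Two candidates have gap at most $6h$, so their cells exceed the least cell by at most 7. All these SeVs have the least label, which is the first requirement.

By (7), the second requirement follows if $n$ is eligible in every period $s\in[t_n,t]$ that is cheap for $d(n)$. In such a period all candidates are regular, because $t$ is clean. Also

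$$w_n\ge h,\qquad U_n-U_{\min}\le\Delta_{s,n}+w_n.$$

Let $D=d(n)-d^*_s$.

*Case $D=0$.* SeV $n$ lies in one of the two lowest cells of its label, so $c(n)\le\min_{\mathcal N(s)}c+1$. By (S2), $\Delta_{s,n}\le2.5h$ and $n$ is not removed before level $j$. Level $j$ cannot be executed while $n$ lacks $k_j$ observations. Thus $n\in A(s)$, and (R2) holds.

*Case $D\ge1$.* Here $\Delta_{s,n}\le50(D+1)h+h/2\le101Dh$. Cheapness gives $x_s\Delta_{s,n}\le101\theta h\le\lambda w_n/3$.

- If $\Delta_{s,n}\ge w_n/2$, then $U_n-U_{\min}\le3\Delta_{s,n}$, and (R3) holds.
- If $\Delta_{s,n}<w_n/2$, then (S1) prevents removal at any level for which $n$ has enough observations. So $n\in A(s)$, and (R2) holds.

The pairs therefore form a tie system.

Since $j\ge j_*$, the pending SeV is selected whenever $Z_t=\emptyset$. By regularity, each SeV occurs in at most $4k_j$ pairs, so $W_n\le\kappa m/r^2$. Using (6) and then (4),

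$$\frac{W_n}{\sqrt m}\le\frac{\kappa\sqrt m}{r^2}\le\lambda r\sqrt m\le\lambda hm=400\,\theta hm .$$

Lemma 1(3) now gives $\sum_nW_n\lesssim\Lambda^2\sqrt m\,V$. Summing over the 50 residues proves the load bound.

There are $O(\Lambda)$ levels in Steps 4 and 5. The total expected regret is thus $O(r\Lambda^{7/2}V)$. ∎

## Appendix D: Proof of Theorem 3

We use one elementary fact. If two SeVs are each sampled $\ell$ times, the empirically better one has expected mean within $O(\ell^{-1/2})$ of the smaller mean.

**Part (1).** Let $r$ be the largest positive multiple of 4 with $r^2\le\min\{\kappa,K/2\}$. If none exists, $\rho\ge1$ suffices. The trace has $r$ batches, each with three phases.

1. First, $r^2$ new SeVs arrive, and $r^2/4$ tasks of size 1 follow.
2. All but $r$ of the new SeVs leave, and $r/4$ tasks of size $r^2$ follow.
3. One of these $r$ SeVs, the *visitor*, leaves. The others, the *stayers*, remain until the end of the trace. Then $r^3$ tasks of size 1 follow.

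There are always between 3 and $2r^2\le K$ candidates, and $T\le2r^4\le L$.

*Online regret.* In each batch, independently, choose the $r$ survivors uniformly and the visitor uniformly among them. Give visitors constant delay 0 and all other SeVs constant delay 1.

Condition on the earlier batches. Until it selects the visitor, an online policy behaves as if all new SeVs had delay 1. In that hypothetical run, its selections in phase 1 include the visitor with probability at most $1/4$. The same holds in phase 2, conditionally on the survivors.

So with probability at least $1/2$ the policy misses the visitor, and loses $r^3/4$ in phase 2. Some trace of this form therefore has $R\ge r^4/8$.

*Informed regret.* Fix any trace of this form and any delay distributions. Let $\eta_b$ be the least mean among the stayers of batches $1,\dots,b$, with $\eta_0=1$.

In phase 3 of batch $b$, run MOSS on the stayers of this batch and the *champions* of all earlier batches. The champion of batch $b$ is the SeV used in a uniformly random period of this phase. The pool has at most $2r$ members, so the champion's expected mean is within $O(1/r)$ of the best mean in the pool.

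The pool contains either a stayer attaining $\eta_b$ or the champion of that stayer's batch. Champion $b$ therefore has expected mean at most $\eta_b+O(1/r)$, and phase 3 costs $O(r^2)$.

In phase 1, alternate between the visitor and champion $b-1$, at cost at most $r^2/4$. In phase 2, use the empirically better of the two. In the first batch, use the visitor in both phases.

The SeV used in phase 2 has expected mean at most $\min\{\mu_{\rm visitor},\eta_{b-1}\}+O(1/r)$. The best available mean is $\min\{\mu_{\rm visitor},\eta_b\}$. Hence

$$V\lesssim\sum_{b=1}^r\big[r^2+r^3(\eta_{b-1}-\eta_b+1/r)\big]\lesssim r^3 .$$

Thus $\rho\gtrsim r\gtrsim\sqrt{\min\{\kappa,K\}}$.

**Part (2).** Put $r=\min\{(K\kappa^2)^{1/10},(KL)^{1/6}\}\ge\sqrt K$, and

$$T_1=\lfloor r^6/(2K)\rfloor,\qquad T_2=\lfloor r^4/(2K)\rfloor,\qquad y=r^5/\sqrt K .$$

Then $T_1\ge4$, $1\le T_2\le T_1$, $T_1+T_2\le L$ and $1\le y\le\kappa$.

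Let $\omega_0$ have $K$ fixed candidates and $T_1+T_2$ tasks of size 1. MOSS gives $V(\omega_0)\lesssim r^3$. Consider an online policy whose ratio on $\omega_0$ is at most $r$, since otherwise there is nothing to prove.

Use Bernoulli delays, with mean $1/4$ for one SeV and $1/2$ for the other $K-1$, the backups. The regret on $\omega_0$ is $O(r^4)$. So some backup $n$ is selected $O(r^4/K)=O(T_2)$ times in expectation.

Let $\omega_1$ agree with $\omega_0$ for $T_1$ periods. After that, only $n$ and one other backup remain, and $T_2$ tasks of size $y$ arrive. Because the policy is online, its expected number of selections of $n$ on $\omega_1$ is at most $CT_2$, for an absolute constant $C\ge1$.

Shift $\mu_n$ by $\pm g$, where $g=(80CT_2)^{-1/2}$. The argument for (1) applies in each of the last $T_2$ periods, so

$$R(\pi,\omega_1)\ge gyT_2/4\gtrsim r^7/K .$$

An informed policy alternates between the two surviving backups for $T_1$ periods and then commits to the empirically better one. Hence

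$$V(\omega_1)\lesssim T_1+yT_2/\sqrt{T_1}\lesssim r^6/K .$$

The ratio on $\omega_1$ is therefore $\gtrsim r$. ∎

## Appendix E: Proof of Theorem 5

Let $y=\min\{\kappa,(L-1)^{3/2}\}$. Three SeVs are present for $\lfloor y^{2/3}\rfloor$ tasks of size 1. Then the first SeV leaves, and one task of size $y$ arrives. Alternating between the two backups and then committing shows that $V\lesssim y^{2/3}$.

Give the first SeV constant delay 0 and the backups Bernoulli delays of mean $1/2$. The ALTO index of the first SeV is at most 0. After initialization and before the departure, a backup with $k$ observations is therefore selected only if its empirical mean is at most $\sqrt{\beta\Lambda/k}$.

For $k\ge16\beta\Lambda$, this event has probability at most $e^{-k/8}$. Each backup is thus selected $O(1+\beta\Lambda)$ times in expectation.

Apply the argument for (1) to the last task, with a sufficiently small shift of order $(1+\beta\Lambda)^{-1/2}$. It gives $R\gtrsim y/\sqrt{1+\beta\Lambda}$. Dividing by $V\lesssim y^{2/3}$ proves the theorem. ∎
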